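# Minimax Regret of Reinforcement Learning with Segment Feedback: When More Segments Help

Claude

*Autonomous unpublished manuscript*

## Abstract

In many sequential tasks, rewards can be measured only as totals over stretches of time. We study tabular reinforcement learning with *sum segment feedback*, in which each of $K$ episodes of length $H$ is cut into $m$ equal segments and only the total reward of each segment is observed. How the regret depends on $m$ was open. For stationary models with $S$ states, $A$ actions and known transitions, the best bounds were $\Omega(\sqrt{SAHK})$ and $\tilde O(SA\sqrt{HK})$, which suggested that $m$ plays no role. We show that, for $S\ge 8$ and large $K$, the minimax regret is $\tilde\Theta\big(\sqrt{SAHK\min\{H/m,SA\}}\big)$. Thus, extra segments are useless while segments are longer than $SA$, and reduce the regret as $1/\sqrt m$ afterwards. We also determine the rate for non-stationary models and for unknown transitions. One polynomial-time algorithm, `SEG-FR`, attains all these rates. For $m=1$, it attains the optimal $\tilde O(\sqrt{SAH^3K})$ regret under trajectory feedback, which was previously known only through an inefficient algorithm.

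## 1 Introduction

Standard reinforcement learning (RL) assumes that every action is followed by an observed reward. Efroni et al. [2021] considered the opposite extreme, *trajectory feedback*, where only the return of the whole episode is revealed. Du et al. [2025] interpolated between the two by revealing one sum for each of $m$ segments, and asked how $m$ affects learning. Their upper and lower bounds do not involve $m$, and they concluded that more segments bring little benefit. However, those bounds differ by a factor $\sqrt{SA}$. We close this gap and find that it hides a polynomial dependence on $m$.

Our starting point is the model of Romano et al. [2022] for bandits with temporally-partitioned rewards, where the reward of a pull is a sum of independent blocks. They propose two devices: building confidence bounds *block by block*, and counting a pull at once while replacing its pending rewards with *fictitious realizations*. Both resemble steps of our method. A segment can take far fewer forms than a trajectory, so errors can be controlled more tightly segment by segment. This control requires the choice of the segments to be independent of their rewards. We therefore treat the rewards as pending on purpose, and explore with fictitious ones in the meantime.

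**Motivating applications.** A clinician may adjust a therapy daily but measure its accumulated effect only at periodic tests. A human annotator may score a few long stretches of a robot's behavior. Measurements are costly in both cases, and the designer needs to know what an additional one is worth.

**Original Contributions.** Let $d=SA$ for stationary models and $d=SAH$ for non-stationary ones. For $S\ge8$, $H\ge4$ and large $K$, we show that the minimax regret is, up to logarithmic factors,

$$\sqrt{dHK\min\{H/m,\,d\}}\quad\text{(known transitions)},\qquad H\sqrt{dK}\quad\text{(unknown transitions)}.$$

The first lower bound (Theorem 1) and both upper bounds (Theorems 2 and 3) are our contributions. The second lower bound is standard. Our algorithm draws one Gaussian vector and runs one backward induction per episode. Its guarantees hold with high probability, and their lower-order terms are polylogarithmic in $K$. Table 1 in Appendix A compares these results with earlier ones.

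**Related Works.** For stationary models with known transitions, Efroni et al. [2021] obtain regret $\tilde O(SAH\sqrt K)$ with an intractable algorithm and $\tilde O((SA)^{3/2}H\sqrt K)$ with Thompson sampling. They ask whether the structure of the problem allows the latter to be improved. Du et al. [2025] prove the two bounds quoted in the abstract. Liu et al. [2026] report the same independence of $m$ under linear function approximation, which we do not consider.

The closest upper bound is that of Zhang et al. [2025], who obtain asymptotic regret $\tilde O(\sqrt{SAH^3K})$ for $m=1$. We borrow their idea of a union bound over trajectories rather than policies, and our Lemma 5 plays the role of their reference model. Their algorithm eliminates policies from an exponentially large set and does not run in polynomial time. For the same model, the efficient algorithms we know of give $\tilde O(H^{7/2}S^2A^{3/2}\sqrt K)$ [Cassel et al., 2024] and $\tilde O(H^3S\sqrt{AK})$ [Lancewicki and Mansour, 2025]. The latter also covers adversarial losses.

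Several of our tools come from the bandit literature: staging to obtain independence [Auer, 2002], hallucinated observations [Desautels et al., 2014], Gaussian perturbations [Agrawal and Goyal, 2013], designs of small Gaussian width [Katz-Samuels et al., 2020], and an induction that compares estimated and true gaps [Agarwal et al., 2014]. A recent preprint [arXiv:2612.40460] uses staged Gaussian sampling to obtain $O(d\sqrt K)$ regret in linear bandits with one optimization per round. That bound has no gain from short segments and assumes a known action set. For transitions, we use extended value iteration [Jaksch et al., 2010] and variance arguments of Azar et al. [2017]. Our lower bound builds on multi-task instances such as those of Cohen et al. [2017].

## 2 Problem Formulation

Consider a Markov decision process (MDP) with $S$ states, $A\ge2$ actions and horizon $H$, played for $K$ episodes. The initial state is drawn from a fixed distribution. The *cell* $x$ of a triple $(h,s,a)$ is $(s,a)$ in the *stationary* model and $(h,s,a)$ in the *non-stationary* model. There are $d$ cells.

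At step $h$, the learner picks $a_h$ in state $s_h$ and observes $s_{h+1}\sim P(\cdot\mid x_h)$. The step also generates a hidden reward, drawn independently from a distribution that depends only on $x_h$. Its mean is $\theta(x_h)\in[0,1]$ and its noise is 1-sub-Gaussian. This covers rewards in $[0,1]$ and, after rescaling, the model of Du et al. [2025].

Each episode consists of $m$ segments of integer length $L:=H/m$. Let $\phi_{k,i}\in\mathbb N^d$ count the visits to each cell in segment $i$ of episode $k$. At the end of this segment, the learner observes its total reward
$$Z_{k,i}=\langle\phi_{k,i},\theta\rangle+\xi_{k,i}.$$
We write $D:=\min\{L,d\}$.

**Example 1 (Adaptive Therapy).** An episode is a treatment of $H$ days, the state is the patient's reported condition, and the action is the daily dose. A test every $L$ days measures the benefit accumulated since the previous test.

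A *policy* $\pi$ maps pairs $(h,s)$ to actions. For a function $f$ of $(h,s,a)$, and in particular for $f\in\mathbb R^d$, we write $f(\tau)$ for its sum along a trajectory $\tau$. We denote by $\mathbb E_{\pi,Q}f$ the mean of $f(\tau)$ under policy $\pi$ and a possibly step-dependent kernel $Q$, and set $\mathbb E_\pi:=\mathbb E_{\pi,P}$. With $V_h^*$ the optimal value function, the *gaps* are
$$\Delta(h,s,a):=V_h^*(s)-\theta(x)-PV^*_{h+1}(x)\in[0,H].$$
The suboptimality of $\pi$ is $\mathbb E_\pi\Delta\in[0,H]$. The pseudo-regret of a learner $\mathfrak U$ that generates the trajectories $\tau_1,\dots,\tau_K$ is
$$\mathcal R_K(\mathfrak U):=\mathbb E\sum_{k=1}^K\Delta(\tau_k).$$
In the lower bounds, the learner may use all its past observations at every step.

When $P$ is unknown, a standard bound applies for every $m$ (see, e.g., Domingues et al. [2021]). All proofs are in Appendix B.

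**Proposition 1.** *Let $S,H\ge4$ and $K\ge d$. Every learner that does not know $P$ has $\mathcal R_K(\mathfrak U)=\Omega(H\sqrt{dK})$ on some instance.*

## 3 The Price of Long Segments

Assuming $P$ known isolates the cost of learning the rewards. This cost is large when many separate decisions are mixed in one observed sum.

**Theorem 1.** *There are absolute constants $c_0,C>0$ such that every learner that knows $P$ has*
$$\mathcal R_K(\mathfrak U)\ge c_0\sqrt{dHDK}$$
*on some instance with Bernoulli rewards, in each of the following cases:*

1. *the model is non-stationary and $K\ge SAL^3$;*
2. *the model is stationary, $S\ge\max\{8,C\ln^2A\}$ and $K\ge64S^5A^3H^4$;*
3. *the model is stationary, $S\ge8$ and $K\ge2^HS^3A^7H^4$.*

The stationary case is the delicate one. With one decision per state, only $S$ decisions can be mixed, which would give $\min\{L,S\}$ in place of $\min\{L,SA\}$. To go further, we add a small *clock* to the MDP. It makes different groups of actions competitive at different steps, so that one state hosts many separate decisions.

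## 4 An Algorithm for the Segment Feedback Setting

We propose Segment-wise exploration with Fictitious Realizations (`SEG-FR`), shown in Algorithm 1. It runs in epochs of doubling length, and keeps only a table $c$ of estimated gaps from one epoch to the next. Given $\delta\in(0,1)$, its parameters are
$$\ell:=3\ln(2SAHK/\delta),\qquad \Lambda:=2100,\qquad \lambda:=L/d,\qquad \nu:=40\Lambda\sqrt{L\ell}.$$
The kernel sets $\mathcal P_k$, the bonuses $u_k$ and the kernel $\hat P$ are specified below.

---

**Algorithm 1** `SEG-FR`

1. $c\gets0$
2. **for** $n=1,2,4,\dots$, until $K$ episodes have been played **do**
3. $\quad G_1\gets\lambda I$
4. $\quad$ **for** $k=1,\dots,n$ **do**
5. $\qquad$ Draw $z_k\sim\mathcal N(0,\nu^2G_k^{-1})$
6. $\qquad$ Choose $(\pi_k,Q_k)\in\arg\max_{\pi,\,Q\in\mathcal P_k}\mathbb E_{\pi,Q}[z_k+u_k-c]$
7. $\qquad$ Play $\pi_k$ and store $Z_{k,1},\dots,Z_{k,m}$ without using them
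8. $\qquad G_{k+1}\gets G_k+\sum_{i}\phi_{k,i}\phi_{k,i}^\top$
9. $\quad\hat\theta\gets G_{n+1}^{-1}\sum_{k,i}\phi_{k,i}Z_{k,i}$
10. $\quad c\gets\min\{\hat\Delta,H\}$, where $\hat\Delta$ are the gaps of the MDP $(\hat P,\hat\theta)$

---

The vector $z_k$ is distributed as a ridge estimate with a random center, computed after replacing every stored sum by a fictitious $\mathcal N(0,\nu^2)$ realization. Hence, a segment reduces the exploration of its direction as soon as it is played, although its reward is read only in Line 9. The scale $\nu$ has no factor $\sqrt d$, unlike the inflation used in linear Thompson sampling.

### 4.1 Known Transitions

Here we set $\mathcal P_k=\{P\}$, $\hat P=P$ and $u_k=0$. In the next two theorems, $\pi^1,\dots,\pi^K$ are the policies played over all epochs, and $C$ is an absolute constant.

**Theorem 2.** *With known transitions, with probability at least $1-\delta$, `SEG-FR` satisfies*
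$$\sum_{k=1}^K\mathbb E_{\pi^k}\Delta\le C\left(\ell^{3/2}\sqrt{dHDK}+\ell^3Hd\sqrt{dD}\right).$$

Taking $\delta=1/(2K)$ gives the same order for $\mathcal R_K$. Up to logarithms, the first term dominates for $K\ge Hd^2$ and matches Theorem 1. In the stationary model, the upper bound of Du et al. [2025] is therefore tight for $m\le H/(SA)$, their lower bound is tight for $m=H$, and the regret decreases as $1/\sqrt m$ in between. In the non-stationary model, $D=L$ and the rate is $\sqrt{SAH^3K/m}$ for all $m$.

### 4.2 Unknown Transitions

Let $\omega:=H$ in the stationary model and $\omega:=1$ otherwise. A cell is visited at most $\omega$ times per episode, and $\omega d=SAH$. Let $N_k(x)$ be the number of visits to $x$ in the current epoch before episode $k$. Let $\hat P_k$ be the corresponding empirical kernel, chosen arbitrarily where $N_k(x)=0$. Define
$$\kappa:=64SH\omega\ell,\qquad\gamma:=H\sqrt{n/d}+\kappa H^2,$$
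$$b_k(x):=\frac1{N_k(x)+\omega},\qquad r_k(x):=\sqrt{2\omega\ell\, b_k(x)},\qquad u_k(x):=\Lambda\min\{H^2,\gamma b_k(x)\}.$$
We set $\hat P:=\hat P_{n+1}$. The set $\mathcal P_k$ consists of the step-dependent kernels $Q$ such that
$$\Big|\sqrt{Q_h(s'\mid s,a)}-\sqrt{\hat P_k(s'\mid x)}\Big|\le2r_k(x)\qquad\text{for all }h,s,a,s'.$$

These are interval constraints, separate for each $(h,s,a)$. Line 6 is thus solved by backward induction, for all initial states at once, by moving the free probability mass to the next states of highest value. An episode takes $O(d^3+md^2+HS^2A)$ arithmetic operations.

**Theorem 3.** *With unknown transitions, with probability at least $1-\delta$, `SEG-FR` satisfies*
$$\sum_{k=1}^K\mathbb E_{\pi^k}\Delta\le C\left(\ell^{3/2}H\sqrt{dK}+\ell^4S^2AH^4\big(H+\sqrt{SA}\big)\right).$$

The leading term matches Proposition 1 for every $m$. Optimism over sets like $\mathcal P_k$ usually costs a factor $\sqrt S$. We avoid it by planning with nonnegative gaps in place of rewards. Up to a lower-order term, changing the kernel within $\mathcal P_k$ changes their expected sum only by a constant factor.

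## 5 Conclusion and Future Works

We determined the minimax regret of tabular RL with sum segment feedback, up to logarithmic factors and for large $K$, and attained it in polynomial time. Additional segments improve the rate exactly when the transitions are known and the segments are shorter than the number of cells.

Our results are theoretical, and we did not optimize the constants. The stationary lower bound does not cover $S<8$, and it needs exponentially large $K$ when $S$ is below order $\ln^2A$. The rates for small $K$ and for segments of unequal length remain open.

# Appendix

## A Theoretical Results Summary

**Table 1.** Leading terms, without logarithms. A dagger marks algorithms with no known polynomial-time implementation. The labels refer to Du et al. (D), Efroni et al. (E), Lancewicki and Mansour (LM), and Zhang et al. (Z). Unlabeled bounds are the standard ones for per-step feedback.

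| Setting | Earlier lower bound | Earlier upper bounds | Minimax rate, attained by `SEG-FR` |
|---|---|---|---|
| Stationary, $P$ known | $\sqrt{SAHK}$ (D) | $SA\sqrt{HK}$ (D)†; $(SA)^{3/2}H\sqrt K$ (E) | $\sqrt{SAHK\min\{H/m,SA\}}$ |
| Non-stationary, $P$ known | $H\sqrt{SAK}$ | $\sqrt{SAH^3K}$ (Z)†; $H^2\sqrt{SAK}$ (LM) | $\sqrt{SAH^3K/m}$ |
| Stationary, $P$ unknown | $H\sqrt{SAK}$ | $\sqrt{SAH^3K}$ (Z)†; $S^2A^{3/2}H^{3/2}\sqrt K$ (E) | $H\sqrt{SAK}$ |
| Non-stationary, $P$ unknown | $\sqrt{SAH^3K}$ | $\sqrt{SAH^3K}$ (Z)†; $H^3S\sqrt{AK}$ (LM) | $\sqrt{SAH^3K}$ |

## B Omitted Proofs

### B.1 Lower Bounds

**Lemma 1.** *Let $Y$ be a sum of $L$ independent Bernoulli variables with means in $[1/4,3/4]$. Let $Y'$ be the same sum with $N$ of the means increased by $\varepsilon\le1/(8L)$. Then $KL(Y\|Y')\le256N^2\varepsilon^2/L$.*

*Proof.* Generate a variable of mean $p$ as follows. With probability $1/2$ it is *marked* and is a fair coin. Otherwise it is Bernoulli$(2p-1/2)$. To increase its mean by $\varepsilon$, give the marked coin mean $1/2+2\varepsilon$.

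Reveal the marks and the unmarked values. They have the same law in both cases, and revealing them can only increase the divergence. What remains is a sum of $M\sim\mathrm{Bin}(L,1/2)$ coins, of which $N'\le\min\{N,M\}$ are biased under the alternative. If $M=0$, the conditional divergence is zero, so let $M\ge1$.

Code the coins as signs $\sigma_l$. The likelihood ratio $R$ of their sum is the average of $\prod_{l\text{ biased}}(1+4\varepsilon\sigma_l)$ over all permutations of the coins. Thus $R\ge(1-4\varepsilon)^L\ge1/2$. Under fair coins, the monomials in the signs are orthonormal, so
$$\mathbb E(R-1)^2=\sum_{k=1}^{N'}(16\varepsilon^2)^k\frac{\binom{N'}k^2}{\binom Mk}\le e^{16\varepsilon^2N'^2/M}-1\le\frac{32\varepsilon^2N^2}{M}.$$
Here we used $\binom{N'}k/\binom Mk\le(N'/M)^k$ and $16\varepsilon^2N'^2/M\le1$. The conditional divergence is
$$\mathbb E[-\ln R]\le\mathbb E[1/R]-1=\mathbb E\big[(R-1)^2/R\big]\le\frac{128\varepsilon^2N^2}{M+1}.$$
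Finally, $\mathbb E[1/(M+1)]\le2/L$. ∎

**Definition 1 (Clock).** A *clock* with period $v$ and margin $g\in(0,1]$ consists of a finite Markov chain with kernel $\Gamma$, a function $\psi$ from its states to $[0,1/8]$, and initial distributions $(\eta_f)_{f\in\mathbb Z_v}$. We require that, for $0\le t<H$,
$$\eta_f\Gamma^t\psi\ge\eta_{f'}\Gamma^t\psi+g\qquad\text{whenever } f\equiv t\ (\mathrm{mod}\ v)\text{ and } f'\ne f.$$

**Lemma 2.** *Let $y:=\min\{A/2,L\}$. In cases 2 and 3 of Theorem 1, there is a clock with at most $S/2$ states, period $v\in[y/4,y]$, and a margin $g$ such that $K\ge(SA)^3H^4/g^2$.*

*Proof.* If $y<4$, take one state, $\psi=0$, $v=1$ and $g=1$. Now let $y\ge4$.

*Case 2.* We use the classical device of counting with cycles of coprime lengths. Take the first $r$ primes, with $r$ maximal such that their product is at most $y$. Replace the prime $2$ by the largest power of two that keeps the product at most $y$. Call the resulting numbers $p_1,\dots,p_r$. Their product $v$ lies in $(y/2,y]$.

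By Chebyshev's estimates, the first $r+1$ primes are $O(\ln y)$. By maximality of $r$, the power of two is less than twice the $(r+1)$-th prime. Hence $\sum_ip_i=O(\ln^2A)$, which is at most $S/2$ for a suitable $C$.

The chain is the disjoint union of the cycles $\mathbb Z_{p_i}$, with deterministic moves $w\mapsto w+1$. Let $\psi$ be $1/8$ at the origin of each cycle and zero elsewhere. Let $\eta_f$ pick a cycle uniformly and start at position $-f$. Then
$$\eta_f\Gamma^t\psi=\frac{|\{i:t\equiv f\ (\mathrm{mod}\ p_i)\}|}{8r}.$$
By the Chinese remainder theorem, we may take $g=1/(8S)$.

*Case 3.* Let $v=\lfloor y\rfloor\ge4$. On $\mathbb Z_4$, move from $w$ to $w+1$ with probability $p$, and stay otherwise. Choose $p$ so that the complex number $\chi=1-p+p\mathrm i$ has argument $2\pi/v$. Then $w\mapsto\mathrm i^w$ is an eigenfunction with eigenvalue $\chi$, and $|\chi|\ge2^{-1/2}$. Set
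$$\psi(w)=\frac{1+\cos(\pi w/2)}{16},\qquad\eta_f(w)=\frac{1+\cos(\pi w/2+2\pi f/v)}4.$$
Since $\sum_w\eta_f(w)\mathrm i^w=\frac12e^{-2\pi\mathrm if/v}$, we get
$$\eta_f\Gamma^t\psi=\frac1{16}+\frac{|\chi|^t}{32}\cos\frac{2\pi(t-f)}v.$$
As $1-\cos(2\pi/v)\ge8/v^2$ and $2v\le A$, we may take $g=2^{-H/2}/A^2$. ∎

**Proof of Theorem 1.** We may assume that the regret is at most $H\sqrt{dK}$ on every instance, since otherwise the claim follows from $D\le H$.

**Overall proof idea.** We build a base MDP with Bernoulli rewards of means in $[1/4,3/4]$, together with a set $J$ of *tasks*. Each task has $a\ge2$ *candidate* cells of its own, and at most one task is *active* at each step. For $\alpha\in\{0,\dots,a\}^J$, instance $\alpha$ adds $\varepsilon$ to the mean of candidate $\alpha_j$ of each task $j$ with $\alpha_j\ne0$. For parameters $\bar n:=KH/|J|$ and $\mu\ge0$, we take
$$\varepsilon:=\frac1{5120}\sqrt{\frac{La}{\bar n(1+\mu)}}.$$
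Let $T_j$ be the total number of steps at which $j$ is active. Let $X_{j,i}$ be the sum, over all segments, of the squared number of visits to candidate $i$ of task $j$. We will ensure $\varepsilon\le1/(8L)$ and the following properties, in every instance.

- **(P1)** The law of $T_j$ does not depend on $\alpha$, $\mathbb ET_j\ge\bar n/4$, and $\mathbb ET_j^2\le6\bar n^2$.
- **(P2)** If $j$ is active and $\alpha_j\ne0$, every choice other than candidate $\alpha_j$ has gap at least $\varepsilon$.
- **(P3)** $\sum_i\mathbb EX_{j,i}\le16\bar n(1+\mu)$.

**First step: the non-stationary model.** Let all states be drawn independently and uniformly, and let all base means be $1/2$. The tasks are the pairs $(h,s)$, each active when visited, with all $a=A$ actions as candidates. Set $\mu=0$.

Here $\bar n=K/S\ge1$, $T_j\sim\mathrm{Bin}(K,1/S)$ and $\sum_iX_{j,i}=T_j$, so (P1)–(P3) hold. The assumption $K\ge SAL^3$ gives $\varepsilon\le1/(8L)$. Moreover, $\varepsilon KH=\sqrt{dHDK}/5120$.

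**Second step: the stationary model.** Take the clock of Lemma 2, and call the other $S_0\ge S/2$ states *work states*. The initial state is a uniform work state. Give each action a *phase* in $\mathbb Z_v$, so that each phase has at least $a:=\lfloor A/v\rfloor\ge2$ actions. The base MDP is as follows.

- In a clock state, every action moves according to $\Gamma$ and has mean reward $1/2+\Gamma\psi-\psi$.
- In a work state, an action of phase $f$ has mean reward $1/2+\eta_f\psi/(2H)$. With probability $1/(2H)$ the next state is drawn from $\eta_f$. Otherwise it is a uniform work state.

The tasks are the pairs $(s,f)$ of a work state and a phase. The candidates of $(s,f)$ are $a$ actions of phase $f$ in $s$. This task is active at step $h$ if $s_h=s$ and $H-h\equiv f\pmod v$. Set $\mu=L/(vS_0)$, and note that $\bar n=KH/(vS_0)\ge KH/(SA)\ge1$. By Lemma 2,
$$\varepsilon\le\frac{\sqrt{SA/K}}{5120}\le\frac{g}{5120H^2}\le\min\Big\{\frac1{8L},\frac g{4H}\Big\}.$$

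Entering the clock from $\eta_f$ with $t$ steps left yields expected reward $t/2+\eta_f(\Gamma^t\psi-\psi)$, by telescoping. Therefore, in a work state at step $h$, the optimal value of an action of phase $f$ is
$$\frac{\eta_f\Gamma^{H-h}\psi}{2H}+\varepsilon\,\mathbb 1\{\text{its mean was increased}\}+(\text{a term independent of the action}).$$
Call this play *off-phase* if $f\not\equiv H-h$. An off-phase play has gap at least $g/(2H)-\varepsilon\ge g/(4H)\ge\varepsilon$. Property (P2) follows.

Whatever the actions, the work states of an episode are independent uniform draws, stopped at an independent exit time. Each step is spent in a work state with probability at least $1/2$. Since $v\le L\le H$, each residue modulo $v$ occurs between $H/(2v)$ and $2H/v$ times per episode. Thus $\mathbb ET_j\ge\bar n/4$, and $T_j$ is dominated by a binomial variable of mean at most $2\bar n$. This gives (P1).

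Within one segment, let $U$ be the number of steps at which $j$ is active, and let $O$ be the number of off-phase plays. The segment contributes at most $(U+O)^2\le2U^2+2LO$ to $\sum_iX_{j,i}$. The variable $U$ is dominated by a binomial variable of mean at most $2\mu$, so $\mathbb EU^2\le4\mu(1+\mu)$. There are $mK=\bar n/\mu$ segments. By our assumption on the regret, the expected total number of off-phase plays is at most $4H^2\sqrt{SAK}/g$. Hence
$$\sum_i\mathbb EX_{j,i}\le8\bar n(1+\mu)+\frac{8H^3\sqrt{SAK}}{g}.$$
By Lemma 2, the last term is at most $8KH/(SA)\le8\bar n$, which proves (P3).

Finally, $avS_0\ge SA/4$ and $L/(1+\mu)\ge\min\{L,vS_0\}/2\ge D/32$. Consequently,
$$\varepsilon KH=\frac1{5120}\sqrt{\frac{KH\,avS_0\,L}{1+\mu}}=\Omega\big(\sqrt{dHDK}\big).$$

**Final step.** Fix a task $j$ and all the other coordinates of $\alpha$. Let $\mathbb P_i$ be the law of the observations when $\alpha_j=i$. Let $T_{j,i}$ count the active steps of $j$ at which candidate $i$ is chosen. All instances share the same transitions, so the chain rule, Lemma 1 and (P3) give
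$$\frac1a\sum_{i=1}^aKL(\mathbb P_0\|\mathbb P_i)\le\frac{256\varepsilon^2}{La}\cdot16\bar n(1+\mu)=\frac1{80^2}.$$
The Cauchy–Schwarz inequality and the bound $\int(\sqrt{d\mathbb P_0}-\sqrt{d\mathbb P_i})^2\le KL(\mathbb P_0\|\mathbb P_i)$ yield
$$\mathbb E_iT_{j,i}-\mathbb E_0T_{j,i}\le\sqrt{2\big(\mathbb E_0T_j^2+\mathbb E_iT_j^2\big)KL(\mathbb P_0\|\mathbb P_i)}\le5\bar n\sqrt{KL(\mathbb P_0\|\mathbb P_i)}.$$
Averaging over $i$ and using (P1), we obtain
$$\frac1a\sum_{i=1}^a\mathbb E_iT_{j,i}\le\frac{\mathbb ET_j}2+\frac{\bar n}{16}\le\frac34\mathbb ET_j.$$
By (P2), the regret averaged over $\alpha\in\{1,\dots,a\}^J$ is at least $\varepsilon\sum_j\mathbb ET_j/4\ge\varepsilon KH/16$. ∎

**Proof of Proposition 1.** Consider a bandit problem with $N$ uniformly drawn contexts and $A$ Bernoulli arms per context. By case 1 of Theorem 1 with $H=1$, its minimax regret is $\Omega(\sqrt{NAK})$ for $K\ge NA$.

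Embed it in an MDP with $S-3$ decision states, one waiting state and two absorbing states. The outcome of the arm chosen in a decision state selects the absorbing state. One absorbing state pays $1$ per step, and all other rewards are zero.

In the stationary model, start in a uniform decision state, so that $N=S-3$. In the non-stationary model, start in the waiting state and reach a uniform decision state at a uniform step in $\{2,\dots,\lfloor H/2\rfloor\}$, so that $N=\Omega(SH)$. In both cases $NA\le d$, $NA=\Omega(d)$, and each outcome is worth at least $H/2$. ∎

### B.2 Upper Bounds

We prove Theorems 2 and 3 together. For known transitions, set $\kappa=\gamma=0$. The first two lemmas are standard facts, whose short proofs we include.

**Lemma 3.** *Let $Y_k\in[0,B]$ be an adapted sequence with conditional means $\bar Y_k$. Each of the inequalities $\sum_k\bar Y_k\le2\sum_kY_k+2B\ell$ and $\sum_kY_k\le2\sum_k\bar Y_k+B\ell$ fails with probability at most $e^{-\ell}$.*

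*Proof.* On $[0,1]$, $e^{-y}\le1-y/2$ and $e^y\le1+2y$. Hence $\exp\sum_k(\bar Y_k/2-Y_k)/B$ and $\exp\sum_k(Y_k-2\bar Y_k)/B$ have mean at most one. Apply Markov's inequality. ∎

**Lemma 4.** *Let $\xi$ be a vector of independent, centered, 1-sub-Gaussian variables, and let $g$ be a standard Gaussian vector. Then $\mathbb Ef(\xi)\le\mathbb Ef(4g)$ for every convex $f\ge0$.*

*Proof.* Replacing one coordinate at a time reduces the claim to scalars. The means agree, so it suffices to show $\mathbb E(\pm\xi-y)_+\le\mathbb E(4g-y)_+$ for $y\ge0$. The inequality $w_+\le e^{tw-1}/t$ with $t=y+1$ bounds the left side by $e^{-1/2}e^{-y^2/2}$. The right side equals
$$\frac4{\sqrt{2\pi}}\int_0^\infty w\,e^{-(w+y/4)^2/2}\,dw\ge\sqrt{2/\pi}\;e^{-y^2/16},$$
which is larger. ∎

We also use the following consequence of Jensen's inequality. The mean of a convex function of a centered Gaussian vector is nondecreasing in the covariance matrix.

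**Lemma 5.** *Let $Q,Q'\in\mathcal P_k$, and let $F$ be a function of the trajectory with values in $[0,M]$. For every policy $\pi$,*
$$\mathbb E_{\pi,Q}F\le3\,\mathbb E_{\pi,Q'}F+3\kappa M\,\mathbb E_{\pi,Q'}b_k.\tag{1}$$
*If $M=H^2$, then also*
$$\mathbb E_{\pi,Q}F\le3\,\mathbb E_{\pi,Q'}F+3\,\mathbb E_{\pi,Q'}u_k/\Lambda.\tag{2}$$

*Proof.* The claim is trivial for known transitions. Otherwise, entrywise,
$$Q\le(\sqrt{Q'}+4r_k)^2\le(1+1/H)Q'+16(H+1)r_k^2\le(1+1/H)Q'+\kappa b_k/S.$$
Thus the sub-stochastic kernel $Q^\circ:=\min\{Q,(1+1/H)Q'\}$ loses mass at most $\min\{1,\kappa b_k(x)\}$ at cell $x$.

Under $Q^\circ$, every trajectory or prefix has weight at most its $Q$-probability, and at most three times its $Q'$-probability. Summing over the step at which mass is lost, the total loss is at most $3\,\mathbb E_{\pi,Q'}\sum_h\min\{1,\kappa b_k(x_h)\}$. Therefore
$$\mathbb E_{\pi,Q}F\le3\,\mathbb E_{\pi,Q'}F+3M\,\mathbb E_{\pi,Q'}\sum_h\min\{1,\kappa b_k(x_h)\}.$$
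This gives (1). It gives (2) because $H^2\min\{1,\kappa b_k\}\le u_k/\Lambda$. ∎

**Proof of Theorems 2 and 3.** For the analysis, run the last epoch to completion. Every epoch has length $n\le K$, and there are at most $\min\{K,\ell\}$ epochs. Define
$$B(n):=\begin{cases}\ell^{3/2}\sqrt{dHDn}+\ell^2Hd\sqrt{dD}&\text{if $P$ is known},\\ \ell^{3/2}H\sqrt{dn}+\ell^3S^2AH^4(H+\sqrt{SA})&\text{otherwise}.\end{cases}$$
Let $\varepsilon_n:=C_0B(n)/n$, where $C_0\ge6\Lambda$ is an absolute constant fixed in the second step. Note that $\varepsilon_{2n}\ge\varepsilon_n/2$.

**Overall proof idea.** A segment-wise bound shows that the fictitious noise has little total value over an epoch. Since this noise only shrinks, its value is small at the end of the epoch. The true estimation error is dominated by a small multiple of it, so the next table of gaps is accurate.

Fix an epoch of length $n$, condition on the earlier epochs, and write $\varepsilon=\varepsilon_n$. The table $c$ takes values in $[0,H]$ and vanishes on all the actions of some policy $\pi^\circ$. Let $\mathbb E_k$ denote expectation conditional on the history before $z_k$ is drawn. We write $G,N,b,u$ for the quantities with index $n+1$, and $\hat{\mathbb E}_\pi:=\mathbb E_{\pi,\hat P}$.

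**First step: concentration of the transitions.** This step is needed only if $P$ is unknown. Let
$$e^P(h,s,a):=(\hat P-P)V^*_{h+1}(x),\qquad\mathsf v(h,s,a):=\mathrm{Var}_{P(\cdot\mid x)}(V^*_{h+1}).$$
The successive transitions from a cell can be generated in advance as an i.i.d. sequence. For every cell and every sample size up to $KH$, apply the Chernoff bound in its KL form to each next state, and Bernstein's inequality to each $V^*_{h+1}$. Recall that the Bernoulli divergence satisfies $KL(p,q)\ge(\sqrt p-\sqrt q)^2$. Except with probability $2dKH(S+H)e^{-\ell}$, we get, entrywise and for all $k\le n+1$,
$$\Big(\sqrt{\hat P_k}-\sqrt P\Big)^2\le\min\{1,\ell/N_k\}\le(\ell+\omega)b_k\le r_k^2,\qquad|e^P|\le\sqrt{\frac{2\mathsf v\ell}N}+\frac{H\ell}N.\tag{3}$$
The last bound is read as vacuous when $N=0$. We work on this event. Since $r_{n+1}\le r_k$, both $P$ and $\hat P$ belong to every $\mathcal P_k$.

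**Second step: the total value of the fictitious noise.** Define the convex function
$$\Psi_k(z):=\max_{\pi,\,Q\in\mathcal P_k}\mathbb E_{\pi,Q}[z+u_k-c],$$
and let $W_k:=\mathbb E_k\Psi_k(z_k)$. The choice $\pi=\pi^\circ$ with a fixed $Q$ shows that $W_k\ge0$. We claim that, except with probability $e^{-\ell}$,
$$\sum_{k=1}^n\Big(W_k+\tfrac13\mathbb E_k\mathbb E_{\pi_k}c\Big)\le n\varepsilon.\tag{4}$$

Let $\beta_k$ be the maximum of $\langle\phi,z_k\rangle/(\nu\|\phi\|_{G_k^{-1}})$ over the at most $d^L$ possible count vectors $\phi$ of a segment. It is a maximum of unit linear forms in a standard Gaussian vector of $\mathbb R^d$. Hence it is a 1-Lipschitz function of that vector, and
$$\mathbb E_k\beta_k\le\min\{\sqrt{2L\ln d},\sqrt d\}\le\sqrt{2D\ell}.$$
With $\beta:=3\sqrt{D\ell}$, Gaussian concentration gives $\mathbb E_k(\beta_k-\beta)_+\le\int_{\sqrt{2\ell}}^\infty e^{-t^2/2}dt\le e^{-\ell}$.

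For a trajectory $\tau$ with segment counts $\phi_1,\dots,\phi_m$, let $w_k(\tau):=\sum_i\|\phi_i\|_{G_k^{-1}}$. Then $w_k\le\bar w:=H/\sqrt\lambda$ and, segment by segment,
$$z_k(\tau)\le\nu\beta\,w_k(\tau)+\nu\bar w(\beta_k-\beta)_+.$$
Set $F_k(\tau):=\nu\beta w_k(\tau)+2u_k(\tau)$. It takes values in $[0,M]$, where $M:=\nu\beta\bar w=120\Lambda\ell H\sqrt{dD}$ if $P$ is known, and $M:=\nu\beta\bar w+2\Lambda H^3$ otherwise.

By (2), $\frac13\mathbb E_{\pi_k}c\le\mathbb E_{\pi_k,Q_k}[c+u_k]$. Adding this to $\Psi_k(z_k)=\mathbb E_{\pi_k,Q_k}[z_k+u_k-c]$ and then applying (1), we get
$$\Psi_k(z_k)+\tfrac13\mathbb E_{\pi_k}c\le3\,\mathbb E_{\pi_k}[F_k+\kappa Mb_k]+\nu\bar w(\beta_k-\beta)_+.$$
Let $Y_k:=F_k(\tau_k)+\kappa Mb_k(\tau_k)$. Since $b_k(\tau)\le H/\omega\le d$, we have $0\le Y_k\le M(1+\kappa d)$. By Lemma 3 and $ne^{-\ell}\le1$, except with probability $e^{-\ell}$, the left side of (4) is at most
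$$6\sum_kY_k+6M(1+\kappa d)\ell+M.\tag{5}$$

It remains to bound $\sum_kY_k$. Let $U_k:=\min\{1,\sum_i\|\phi_{k,i}\|^2_{G_k^{-1}}\}$. Since $\det(I+X)\ge1+\operatorname{tr}X$ for $X\succeq0$,
$$\sum_kU_k\le2\ln\frac{\det G}{\lambda^d}\le2d\ln\Big(1+\frac{nmL^2}{\lambda d}\Big)=2d\ln(1+nH)\le2d\ell.$$
Moreover, $w_k(\tau_k)\le\sqrt{mU_k}+\bar wU_k$, so $\sum_kw_k(\tau_k)\le\sqrt{2mnd\ell}+2\bar wd\ell$.

A cell is visited at most $\omega$ times per episode. It therefore contributes at most $2\ln\frac{N_{k+1}(x)+\omega}{N_k(x)+\omega}$ to $b_k(\tau_k)$, and $\sum_kb_k(\tau_k)\le2d\ell$. Altogether,
$$\sum_kY_k\le\nu\beta\sqrt{2mnd\ell}+2Md\ell+2(2\Lambda\gamma+\kappa M)d\ell.$$
The first term is $O(\ell^{3/2}\sqrt{dHDn})$. For unknown $P$, we have $D\le H$, $\kappa d=64S^2AH^2\ell$ and $M=O(\ell H^2(H+\sqrt{SA}))$. In both cases (5) is $O(B(n))$, which proves (4) for a large enough $C_0$.

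**Third step: the reward error.** Freeze the trajectories of the epoch, and let $z\sim\mathcal N(0,\nu^2G^{-1})$ be a fresh vector. Since $G^{-1}\preceq G_k^{-1}$ and $u\le u_k$, for $Q\in\{P,\hat P\}$ we have
$$\mathbb E_z\max_\pi\mathbb E_{\pi,Q}[z+u-c]\le\min_k\mathbb E_z\Psi_k(z)\le\min_kW_k\le\varepsilon.\tag{6}$$
In particular,
$$\mathbb E_{\pi,Q}u\le\mathbb E_{\pi,Q}c+\varepsilon\qquad\text{for all }\pi\text{ and }Q\in\{P,\hat P\}.\tag{7}$$

Let $q_\pi\in\mathbb R^d$ be the expected visit counts of an episode under $(\pi,\hat P)$. Define
$$p_\pi:=\frac{q_\pi-q_{\pi^\circ}}{\hat{\mathbb E}_\pi c+\varepsilon},\qquad\|y\|_*:=\max_\pi|\langle p_\pi,y\rangle|.$$
The function $f(z):=\max_\pi\{\langle q_\pi-q_{\pi^\circ},z\rangle-\hat{\mathbb E}_\pi c\}$ is nonnegative, and its mean is at most $\varepsilon$ by (6). As $\|z\|_*\le1+(f(z)+f(-z))/\varepsilon$, we obtain $\mathbb E\|z\|_*\le3$.

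The standard deviation of a centered Gaussian variable is at most $4/3$ times its mean absolute value. Hence $\nu\|p_\pi\|_{G^{-1}}\le4$ for all $\pi$, and $\|z\|_*$ is a 4-Lipschitz function of a standard Gaussian vector. It follows that
$$\mathbb E\exp(t\|z\|_*)\le\exp(3t+8t^2)\qquad(t\ge0).\tag{8}$$

Write $e:=\hat\theta-\theta=e_1-\lambda G^{-1}\theta$, with $e_1:=G^{-1}\sum_{k,i}\phi_{k,i}\xi_{k,i}$. No reward of the epoch is used before Line 9. Thus, given the trajectories and the vectors $z_k$, the noises $\xi_{k,i}$ are independent, centered and $\sqrt L$-sub-Gaussian. The events (3) and (4) are determined by this conditioning.

By Lemma 4, replacing these noises by $\mathcal N(0,16L)$ variables can only increase the mean of a nonnegative convex function of $e_1$. After the replacement, $e_1$ is Gaussian with covariance $16LG^{-1}(G-\lambda I)G^{-1}\preceq16LG^{-1}$. So (8) also holds with $\nu e_1/(4\sqrt L)$ in place of $z$. Except with probability $e^{-\ell}$,
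$$\|e_1\|_*\le\frac{4\sqrt L}\nu\big(3+\sqrt{32\ell}\big)\le\frac{36\sqrt{L\ell}}\nu.$$
Also, $\|\lambda G^{-1}\theta\|_*\le(4/\nu)\sqrt{\lambda d}=4\sqrt L/\nu$. Therefore $\|e\|_*\le1/\Lambda$, that is,
$$|\langle q_\pi-q_{\pi^\circ},e\rangle|\le(\hat{\mathbb E}_\pi c+\varepsilon)/\Lambda\qquad\text{for all }\pi.\tag{9}$$

**Fourth step: the error of the empirical MDP.** For a policy $\pi$, let $\sigma_\pi:=(\mathbb E_\pi c+\varepsilon)/\Lambda$. By (7), $\mathbb E_\pi u/\Lambda\le\sigma_\pi$. Then (2) gives $\hat{\mathbb E}_\pi c\le3\mathbb E_\pi c+3\sigma_\pi$, and (7) gives
$$\hat{\mathbb E}_\pi u/\Lambda\le(\hat{\mathbb E}_\pi c+\varepsilon)/\Lambda\le4\sigma_\pi.\tag{10}$$
Hence, by (2), every function $F$ of the trajectory with values in $[0,H^2]$ satisfies
$$\hat{\mathbb E}_\pi F\le3\mathbb E_\pi F+3\sigma_\pi,\qquad\mathbb E_\pi F\le3\hat{\mathbb E}_\pi F+12\sigma_\pi.\tag{11}$$

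We next show that $\hat{\mathbb E}_\pi|e^P|\le8\sigma_\pi$. This is trivial if $P$ is known. Otherwise, let $t:=\min\{1,\ell\sqrt{d/n}\}/H$. If $N(x)\ge\omega$, then $1/N\le2b$, and (3) gives
$$|e^P|\le t\mathsf v+\frac{\ell/(2t)+H\ell}N\le t\mathsf v+\big(H\sqrt{n/d}+3H\ell\big)b\le t\mathsf v+\gamma b.$$
If $N(x)<\omega$, then $\gamma b\ge H$. Since $|e^P|\le H$ always holds, in both cases $|e^P|\le t\mathsf v+u/\Lambda$.

By telescoping and the identity $V_h^*-PV^*_{h+1}=\theta+\Delta\ge0$,
$$\mathbb E_\pi\mathsf v\le\mathbb E_\pi\sum_h\Big(V_h^*(s_h)^2-\big(PV^*_{h+1}(x_h)\big)^2\Big)\le2H\,\mathbb E_\pi[\theta+\Delta]\le2H^2.$$
Applying (11) to $\mathsf v(\tau)/H$ gives $t\,\hat{\mathbb E}_\pi\mathsf v\le6\ell H\sqrt{d/n}+3\sigma_\pi\le4\sigma_\pi$, because $C_0\ge6\Lambda$. Together with (10), this proves $\hat{\mathbb E}_\pi|e^P|\le8\sigma_\pi$.

Now let $V^*$ and $\hat V^*$ be the optimal expected returns of the true and empirical MDPs, both from the true initial distribution. Summing the identity $\hat\theta+\hat PV^*_{h+1}-V_h^*=e+e^P-\Delta$ along a trajectory of $\hat P$ gives
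$$\hat{\mathbb E}_\pi\hat\theta-V^*=\hat{\mathbb E}_\pi[e+e^P-\Delta].$$
Also, $\hat{\mathbb E}_\pi\hat\Delta=\hat V^*-\hat{\mathbb E}_\pi\hat\theta$. Set $\zeta:=\hat V^*-V^*-\langle q_{\pi^\circ},e\rangle$, which does not depend on $\pi$. By (9), (10) and the bound on $e^P$,
$$\big|\hat{\mathbb E}_\pi\hat\Delta-\hat{\mathbb E}_\pi\Delta-\zeta\big|\le12\sigma_\pi\qquad\text{for all }\pi.\tag{12}$$

**Fifth step: induction over the epochs.** Suppose that
$$\mathbb E_\pi c\le10\,\mathbb E_\pi\Delta+\varepsilon\qquad\text{for all }\pi.\tag{13}$$
This holds in the first epoch, where $c=0$. We show that the next table $c':=\min\{\hat\Delta,H\}$ satisfies, for all $\pi$,
$$\mathbb E_\pi c'\le10\,\mathbb E_\pi\Delta+\varepsilon/2,\qquad\mathbb E_\pi\Delta\le14\,\mathbb E_\pi c'+\varepsilon.\tag{14}$$
The first inequality implies (13) for the next epoch.

By (13), $\sigma_\pi\le(\mathbb E_\pi\Delta+\varepsilon)/210$. Let $\pi^*$ and $\hat\pi$ be policies on whose actions $\Delta$ and $\hat\Delta$ vanish, respectively. Applying (12) to $\pi^*$ gives $\zeta\ge-12\varepsilon/210$. Applying it to $\hat\pi$ and using (11) gives
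$$\zeta\le12\sigma_{\hat\pi}-\hat{\mathbb E}_{\hat\pi}\Delta\le16\sigma_{\hat\pi}-\tfrac13\mathbb E_{\hat\pi}\Delta\le\frac{16\varepsilon}{210}.$$
For any $\pi$, using (11), (12) and (11) in turn, we get
$$\mathbb E_\pi c'\le3\hat{\mathbb E}_\pi\hat\Delta+12\sigma_\pi\le9\,\mathbb E_\pi\Delta+57\sigma_\pi+3\zeta\le10\,\mathbb E_\pi\Delta+\varepsilon/2.$$

For the second inequality, call an action *unclipped* at $(h,s)$ if $\hat\Delta\le H$ there. If $\pi$ uses only unclipped actions, then $\hat\Delta=c'$ along its trajectories. The same three inequalities give
$$\mathbb E_\pi\Delta\le9\,\mathbb E_\pi c'+57\sigma_\pi-3\zeta\le9\,\mathbb E_\pi c'+\frac{57}{210}\mathbb E_\pi\Delta+\frac{93}{210}\varepsilon.$$
Hence $\mathbb E_\pi[\Delta-13c']\le\varepsilon$. This extends to history-dependent strategies that use only unclipped actions, because an additive objective in the restricted MDP is maximized by a policy.

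Given an arbitrary $\pi$, let $\pi'$ follow $\pi$ until $\pi$ first prescribes a clipped action, and follow $\hat\pi$ from that step on. Then $\mathbb E_{\pi'}c'\le\mathbb E_\pi c'$. A clipped action has $c'=H$, so the switch has probability at most $\mathbb E_\pi c'/H$. The expected returns of $\pi$ and $\pi'$ thus differ by at most $\mathbb E_\pi c'$. Consequently,
$$\mathbb E_\pi\Delta\le\mathbb E_{\pi'}\Delta+\mathbb E_\pi c'\le14\,\mathbb E_\pi c'+\varepsilon.$$

**Final step.** The first epoch has regret at most $H$. For an epoch of length $n\ge2$, combine (14) for the previous epoch with (4) and $W_k\ge0$:
$$\sum_{k=1}^n\mathbb E_k\mathbb E_{\pi_k}\Delta\le42n\varepsilon_n+n\varepsilon_{n/2}\le44C_0B(n).$$
Apply Lemma 3 to the suboptimalities of all the policies played, which lie in $[0,H]$. Except with probability $e^{-\ell}$,
$$\sum_{k=1}^K\mathbb E_{\pi^k}\Delta\le2H+88C_0\sum_{n=2^j\le K}B(n)+H\ell.$$
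The terms in $\sqrt n$ form a geometric series, and the other term of $B$ appears at most $\ell$ times. This gives both stated bounds. The total failure probability is at most
$$\big(2dK^2H(S+H)+3K\big)e^{-\ell}\le7S^2AH^3K^2e^{-\ell}\le\delta.\qquad∎$$
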